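# A short convergence proof for a relaxed inertial algorithm for split feasibility and demicontractive fixed-point problems, under corrected parameter conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong convergence theorem of Gebregiorgis, Kumam and Sitthithakerngkiet for the split feasibility problem with multiple output sets and the fixed point problem of a demicontractive mapping $S$, with $I-S$ demiclosed at zero. The printed statement omits two parameter restrictions that its proof uses, and examples on the real line show that it is false as printed. We prove it under the original hypotheses together with a condition weaker than those two restrictions: the step parameters stay away from zero, and a weighted mean of the relaxation parameters has upper limit less than 2. The proof uses one recursion for the unsquared distance to the solution. It needs no preliminary boundedness result and no auxiliary lemma on real sequences.

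**Keywords:** Split feasibility problem with multiple output sets; Demicontractive mapping; Inertial method; Viscosity approximation; Strong convergence

## 1 Introduction

Let $H$ be a real Hilbert space and $D\subset H$. A mapping $S:D\to H$ with nonempty fixed point set $\operatorname{Fix}(S)$ is called

(a) *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if
$$\|Sx-y\|^2\le\|x-y\|^2+\kappa\|x-Sx\|^2\qquad(x\in D,\ y\in\operatorname{Fix}(S));$$

(b) *quasi-nonexpansive* if this holds with $\kappa=0$.

The split feasibility problem of Censor and Elfving [7] asks for a point of one closed convex set whose image under a linear operator lies in another. Its version with multiple output sets [10, 14] involves bounded linear operators $T_j:H\to H_j$ into real Hilbert spaces, and closed convex sets $C\subset H$ and $Q_{jk}\subset H_j$, where $1\le j\le p$ and $1\le k\le m_j$. With a fixed point constraint added, the task is to find a point of
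$$\Omega:=\{x\in C:\ Sx=x,\ \ T_jx\in Q_{jk}\text{ for all }j,k\}.\tag{1}$$

For one output set and nonexpansive $S$, Qin and Wang [13] gave a viscosity method, whose analysis was simplified by Kraikaew and Saejung [11]. In 2024, Berinde [5] treated demicontractive mappings by an inertial self-adaptive method. Gebregiorgis, Kumam and Sitthithakerngkiet [8] combined his scheme with relaxed projections and the Fermat–Torricelli step of Reich and Tuyen [15, 16]. Their main result [8, Theorem 6] asserts strong convergence to a point of (1).

The proofs in [5] and [8] follow the same plan. They establish boundedness, derive two recursions for the squared distance to the solution, and verify the hypotheses of a sequence lemma of He and Yang [9]. We know of no other proof of the theorem in [8]. Related proofs have been shortened, as in Aoyama [1], by invoking general theorems on strongly quasi-nonexpansive sequences; see also Aoyama and Kohsaka [2]. Here that route would require a statement like Lemma 1 below, a treatment of the inertial term, and the proof of the general theorem. We pass directly from Lemma 1 to convergence.

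Our contributions are the following.

- We prove convergence from one recursion, (12). At the indices where the distance fails to decrease enough, it gives boundedness, vanishing residuals and a contradiction. The only outside tools are elementary properties of projections, weak sequential compactness and Banach's contraction principle.
- We show that [8, Theorem 6] is false as printed. Its proof uses, without assuming them, that $(1-\lambda)I+\lambda S$ is quasi-nonexpansive and that the step parameters satisfy $\liminf\rho_n(2-\rho_n)>0$.
- We prove the theorem under condition (C4) below, which is weaker than these two requirements together. Neither half of (C4) can be deleted, and its constant 2 cannot be increased.

Several ideas in the proof are known. Examining the indices where the distance fails to decrease goes back to Maingé [12] and underlies [9]; a recent relative is [3, Lemma 3.1]. An argument by decrease of an unsquared distance above a fixed threshold appears in Suzuki's work on viscosity methods [17]. Lemma 1 verifies properties of the kind assumed in [2]. Its proof uses the familiar estimate for convex combinations of relaxed cutters (see [6]) and the usual argument for relaxed projections (see [18]). The simplification lies in arranging these ideas around (12).

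Section 2 collects elementary facts, and Sect. 3 contains the algorithm and the proof. The counterexamples are in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. The metric projection $P_E$ onto a nonempty closed convex set $E\subset H$ is nonexpansive. For $x\in H$ and $z\in E$ it satisfies (see [4])
$$\langle x-P_Ex,\,z-P_Ex\rangle\le0,\qquad \|P_Ex-z\|^2+\|P_Ex-x\|^2\le\|x-z\|^2.\tag{2}$$

Expanding $\|Sx-y\|^2$ shows that the inequality defining a $\kappa$-demicontractive mapping is equivalent to
$$\langle x-Sx,\,x-y\rangle\ge\frac{1-\kappa}{2}\|x-Sx\|^2\qquad(x\in D,\ y\in\operatorname{Fix}(S)).\tag{3}$$
If $C\subset D$ is closed and convex, then so is $C\cap\operatorname{Fix}(S)$. Indeed, it is the set of $y\in C$ satisfying the affine inequalities (3) for all $x\in C$, since taking $x=y$ forces $Sy=y$.

**Definition 1** The mapping $I-S$ is *demiclosed at zero* if $Sx=x$ whenever $x_n,x\in D$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$.

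**Definition 2** Let $\omega\ge0$. A function $f:H\to\mathbb R$ is *$\omega$-strongly convex* if, for all $x,y\in H$ and $s\in(0,1)$,
$$f(y+s(x-y))\le f(y)+s(f(x)-f(y))-\frac\omega2s(1-s)\|x-y\|^2.$$
Its *subdifferential* $\partial f(y)$ consists of the vectors $\xi$ with $f(x)\ge f(y)+\langle\xi,x-y\rangle$ for all $x$.

If $\xi\in\partial f(y)$, the left side of the last display is at least $f(y)+s\langle\xi,x-y\rangle$. Subtracting $f(y)$, dividing by $s$ and letting $s\to0$ gives
$$f(x)\ge f(y)+\langle\xi,x-y\rangle+\frac\omega2\|x-y\|^2.\tag{4}$$
In particular, $f$ is weakly lower semicontinuous wherever it has a subgradient.

## 3 Main results

Fix $\tau>0$, weights $\beta_{jk}>0$, and $\theta,\lambda\in(0,1)$. The hypotheses of [8] imply the first three of the following assumptions.

**(C1)** $C=\{x:c(x)\le0\}$ and $Q_{jk}=\{y:q_{jk}(y)\le0\}$, where $c:H\to\mathbb R$ is $\varpi$-strongly convex and $q_{jk}:H_j\to\mathbb R$ is $\omega_j$-strongly convex, with $\varpi,\omega_j\ge0$. Their subdifferentials are nonempty everywhere and bounded on bounded sets.

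**(C2)** $S$ and $\nu$ are $H$-valued mappings, each defined on a subset of $H$ containing $C$. The mapping $S$ is $\kappa$-demicontractive, $I-S$ is demiclosed at zero, $\nu$ is a contraction with constant $\mu\in[0,1)$, and $\Omega\ne\emptyset$.

**(C3)** $\rho_n\in(0,2)$, $\epsilon_n>0$, $\sigma_n,\alpha_n,\gamma_n,\delta_n\in(0,1)$, $\sigma_n+\alpha_n+\gamma_n=1$, and
$$\sigma_n\to0,\quad\sum_n\sigma_n=\infty,\quad\frac{\epsilon_n}{\sigma_n}\to0,\quad\liminf\gamma_n>0,\quad0<\liminf\delta_n\le\limsup\delta_n<1.$$

**(C4)** $\liminf\rho_n>0$ and $\limsup L_n<2$, where
$$L_n:=(1-\delta_n)\rho_n+\delta_n\frac{2\lambda}{1-\kappa}.$$

**Remark 1** Since
$$2-L_n=(1-\delta_n)(2-\rho_n)+2\delta_n\Big(1-\frac{\lambda}{1-\kappa}\Big),$$
condition (C4) holds, given (C3), in each of these cases:

(i) $\lambda<1-\kappa$ and $\liminf\rho_n>0$.

(ii) $S_\lambda:=(1-\lambda)I+\lambda S$ is quasi-nonexpansive and $\liminf\rho_n(2-\rho_n)>0$. Here (3), applied to $S_\lambda$ with constant $0$, shows that we may take $\kappa=1-\lambda$ for $S$.

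Case (ii) is what the argument of [8] requires. Its first part is used to obtain [8, (22)]. Its second part keeps the coefficient in [8, (28)] away from zero, as needed for [8, (35)].

---

**Algorithm 1** (see [8]). Choose $t_0,t_1\in C$. For $n\ge1$, perform the following steps.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|t_n-t_{n-1}\|\le\epsilon_n$, and put $y_n=t_n+\theta_n(t_n-t_{n-1})$.

**Step 2.** Choose $\xi_n\in\partial c(y_n)$ and $\eta^n_{jk}\in\partial q_{jk}(T_jy_n)$, and put
$$\begin{aligned}
C^n&=\Big\{x:\ c(y_n)+\langle\xi_n,x-y_n\rangle+\tfrac{\varpi}{2}\|x-y_n\|^2\le0\Big\},\\
Q^n_{jk}&=\Big\{y:\ q_{jk}(T_jy_n)+\langle\eta^n_{jk},y-T_jy_n\rangle+\tfrac{\omega_j}{2}\|y-T_jy_n\|^2\le0\Big\}.
\end{aligned}\tag{5}$$

**Step 3.** Let $f^n_{jk}=\|(I-P_{Q^n_{jk}})T_jy_n\|$. Let $d^n_{jk}=(I-P_{Q^n_{jk}})T_jy_n/f^n_{jk}$ if $f^n_{jk}>0$, and $d^n_{jk}=0$ otherwise. Put
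$$F_n=\sum_{j,k}\beta_{jk}f^n_{jk},\qquad g_n=\sum_{j,k}\beta_{jk}T_j^*d^n_{jk},\qquad\tau_n=\frac{\rho_nF_n}{\max\{\tau,\|g_n\|\}^2}.\tag{6}$$

**Step 4.** Put
$$w_n=(1-\delta_n)(y_n-\tau_ng_n)+\delta_nS_\lambda y_n,\qquad z_n=P_{C^n}w_n,$$
$$t_{n+1}=\sigma_n\nu(t_n)+\alpha_ny_n+\gamma_nz_n.\tag{7}$$

---

In [8] the sets (5) are written at an unspecified point $x_n$; the proof and the experiment there take $x_n=y_n$, as we do. We study infinite runs, so we omit the stopping test "$g_n=0$ and $w_n=y_n$". A run presupposes that $Sy_n$ and $\nu(t_n)$ are defined. This is automatic for mappings defined on $H$, and Remark 2 treats self-mappings of $C$.

By (4), the closed convex sets $C^n$ and $Q^n_{jk}$ contain $C$ and $Q_{jk}$, respectively. By Sect. 2, $\Omega$ is closed and convex. Hence the contraction $P_\Omega\nu:\Omega\to\Omega$ has a unique fixed point $t^*$. Writing $h:=\nu(t^*)-t^*$, we have from (2)
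$$\langle h,x-t^*\rangle\le0\qquad(x\in\Omega).\tag{8}$$

**Lemma 1** *Assume (C1)–(C4). For an infinite run of Algorithm 1, put $\Delta_n:=\|y_n-t^*\|-\|z_n-t^*\|$. Then $\Delta_n\ge0$ for all large $n$. If $y_n\rightharpoonup\bar y$ and $\Delta_n\to0$ along a subsequence, then $z_n-y_n\to0$ along it and $\bar y\in\Omega$.*

*Proof* Since $T_jt^*\in Q^n_{jk}$, (2) gives $\langle d^n_{jk},T_jy_n-T_jt^*\rangle\ge f^n_{jk}$. Summing with the weights $\beta_{jk}$ yields $\langle g_n,y_n-t^*\rangle\ge F_n$. Also $\tau_n\|g_n\|^2\le\rho_nF_n$ by (6). Put
$$b_n:=y_n-Sy_n,\qquad R_n:=(1-\delta_n)\tau_nF_n+\delta_n\lambda\frac{1-\kappa}{2}\|b_n\|^2.$$
As $y_n-w_n=(1-\delta_n)\tau_ng_n+\delta_n\lambda b_n$, these two bounds and (3) give
$$\begin{aligned}
\langle y_n-w_n,\,y_n-t^*\rangle&\ge R_n,\\
\|y_n-w_n\|&\le(1-\delta_n)\sqrt{\rho_n\tau_nF_n}+\delta_n\lambda\|b_n\|\le\sqrt{L_nR_n}.
\end{aligned}\tag{9}$$
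The last step is the Cauchy–Schwarz inequality in $\mathbb R^2$. Since $t^*\in C^n$, (2) and (9) imply
$$\|z_n-t^*\|^2+\|z_n-w_n\|^2\le\|w_n-t^*\|^2\le\|y_n-t^*\|^2-(2-L_n)R_n.\tag{10}$$
By (C4), $\Delta_n\ge0$ for large $n$.

Now take limits along the given subsequence. There $y_n$ is bounded, so (10) gives
$$(2-L_n)R_n+\|z_n-w_n\|^2\le2\|y_n-t^*\|\Delta_n\to0.$$
Thus $R_n\to0$ and $z_n-w_n\to0$, and (9) yields $z_n-y_n\to0$. The numbers $\delta_n$, $1-\delta_n$ and $\rho_n$ stay away from zero, and $\|g_n\|\le\sum_{j,k}\beta_{jk}\|T_j\|$. Hence $R_n\to0$ and (6) force $b_n\to0$ and $F_n\to0$, so every $f^n_{jk}\to0$.

Insert the points $z_n\in C^n$ and $P_{Q^n_{jk}}T_jy_n\in Q^n_{jk}$ into (5). The subgradients are bounded by (C1), so
$$c(y_n)\le\|\xi_n\|\,\|z_n-y_n\|\to0,\qquad q_{jk}(T_jy_n)\le\|\eta^n_{jk}\|\,f^n_{jk}\to0.$$
Weak lower semicontinuity gives $\bar y\in C$ and $T_j\bar y\in Q_{jk}$. Since $b_n\to0$, demiclosedness gives $S\bar y=\bar y$. □

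**Theorem 2** *Under (C1)–(C4), every infinite sequence $\{t_n\}$ generated by Algorithm 1 converges strongly to the unique point $t^*=P_\Omega\nu(t^*)$.*

*Proof* Put $a_n:=\|t_n-t^*\|$. Fix $r>0$ and let $s:=(1-\mu)r/2$. It suffices to find $N$ such that
$$a_{n+1}\le\max\{r,\ a_n-s\sigma_n\}\qquad(n\ge N).\tag{11}$$
Indeed, induction then gives $a_{n+1}\le\max\{r,\ a_N-s\sum_{i=N}^n\sigma_i\}$. This equals $r$ for large $n$, and $r$ is arbitrary.

By (7),
$$t_{n+1}-t^*-\sigma_nh=\sigma_n(\nu(t_n)-\nu(t^*))+\alpha_n(y_n-t^*)+\gamma_n(z_n-t^*).$$
Since $\|y_n-t_n\|\le\epsilon_n$, the right side has norm at most $\mu\sigma_na_n+(1-\sigma_n)a_n+\epsilon_n-\gamma_n\Delta_n$. When $a_{n+1}>0$, take the inner product with the unit vector $(t_{n+1}-t^*)/a_{n+1}$ and divide by $\sigma_n$ to obtain
$$(1-\mu)a_n+\frac{\gamma_n\Delta_n}{\sigma_n}\ \le\ \frac{a_n-a_{n+1}}{\sigma_n}+\frac{\langle h,t_{n+1}-t^*\rangle}{a_{n+1}}+\frac{\epsilon_n}{\sigma_n}.\tag{12}$$

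Suppose that no $N$ satisfies (11). Then there is a subsequence of indices on which
$$a_{n+1}>r\qquad\text{and}\qquad\frac{a_n-a_{n+1}}{\sigma_n}<s.$$
All bounds and limits below refer to these indices.

The right side of (12) is at most $s+\|h\|+\epsilon_n/\sigma_n$, and both terms on the left are eventually nonnegative. Hence $a_n$ is bounded and $\Delta_n=O(\sigma_n)\to0$. In particular, $y_n$ and $\nu(t_n)$ are bounded, and we may pass to a further subsequence with $y_n\rightharpoonup\bar y$. By Lemma 1, $\bar y\in\Omega$ and
$$t_{n+1}-y_n=\sigma_n(\nu(t_n)-y_n)+\gamma_n(z_n-y_n)\to0.$$
Since also $y_n-t_n\to0$, we get $\liminf a_n\ge r$. Moreover, by (8),
$$\langle h,t_{n+1}-t^*\rangle\to\langle h,\bar y-t^*\rangle\le0.$$
As $a_{n+1}>r$, the right side of (12) has upper limit at most $s$. Its left side has lower limit at least $(1-\mu)r=2s$. This contradiction proves (11). □

**Remark 2** Theorem 2 applies as it stands to mappings $S,\nu:C\to C$, as in [8], whenever the run is defined. The iterates may, however, leave $C$. Replacing $S,\nu$ by $SP_C,\nu P_C$ makes every run defined and preserves $\Omega$, $t^*$ and (C2), with the same constants.

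Only the assertions about $SP_C$ need checking. Its range lies in $C$, so $\operatorname{Fix}(SP_C)=\operatorname{Fix}(S)$. For $x\in H$, put $u=P_Cx$, $e=x-u$ and $b=u-Su$, so that $x-SP_Cx=e+b$. For $y\in\operatorname{Fix}(S)$, (2) gives $\langle e,b\rangle\ge0$ and $\langle e,u-y\rangle\ge0$. Hence
$$\langle e+b,x-y\rangle\ge\|e\|^2+\langle e,b\rangle+\tfrac{1-\kappa}{2}\|b\|^2\ge\tfrac{1-\kappa}{2}\|e+b\|^2,$$
which is (3) for $SP_C$. Demiclosedness passes to $I-SP_C$ because $\|e\|^2+\|b\|^2\le\|e+b\|^2$.

## 4 Numerical examples

The following runs are computed exactly. Both satisfy all the printed hypotheses of [8, Theorem 6], remain in $C$, and never meet the stopping test.

In both, $H=H_1=\mathbb R$, $p=m_1=1$, $T_1=I$, $\beta_{11}=\tau=1$, and
$$c(x)=x^2-4,\qquad q_{11}(x)=x^2-1,\qquad\varpi=\omega_1=2.$$
Thus $C^n=C=[-2,2]$ and $Q^n_{11}=Q_{11}=[-1,1]$. We take $\theta_n=0$, $\epsilon_n=\sigma_n^2$, $\delta_n=\lambda=\frac12$ and $\alpha_n=1-\sigma_n-\gamma_n$.

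**Example 1** (The condition $\liminf\rho_n>0$ cannot be deleted.) Let $S=I$, $\kappa=0$ and $\nu\equiv2$, so that $\Omega=[-1,1]$. Take
$$\sigma_n=\frac1{n+2},\qquad\gamma_n=\frac12,\qquad\rho_n=4\sigma_n,\qquad t_0=t_1=\frac32.$$
If $t_n=\frac32$, then $F_n=\frac12$, $g_n=1$, $\tau_n=2\sigma_n$ and $z_n=w_n=\frac32-\sigma_n$. Therefore
$$t_{n+1}=2\sigma_n+\tfrac32\big(\tfrac12-\sigma_n\big)+\tfrac12\big(\tfrac32-\sigma_n\big)=\tfrac32.$$
The sequence stays at a point outside $\Omega$, although $L_n\to\frac12$.

**Example 2** (The bound on $L_n$ cannot be deleted or increased.) Fix $K>2$ and $\rho\in(0,2)$. Let $\nu\equiv0$ and $Sx=P_C((1-4K)x)$ for $x\in C$. This mapping is continuous, so $I-S$ is demiclosed at zero, and $\Omega=\operatorname{Fix}(S)=\{0\}$. The number $x-Sx$ has the sign of $x$, and $|x-Sx|\le4K|x|$. Hence (3) holds with $\kappa=1-\frac1{2K}$. Take
$$\sigma_n=\frac{1-2/K}{n+1},\qquad\gamma_n=\frac{2-\sigma_n}{K},\qquad\rho_n=\rho,\qquad t_0=t_1=\frac1{2K}.$$
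Then $\alpha_n>1-2/K-\sigma_n>0$, and (C3) holds. If $|t_n|=\frac1{2K}$, then $g_n=0$, $St_n=(1-4K)t_n$ and $z_n=w_n=(1-K)t_n$. Therefore
$$t_{n+1}=(1-\sigma_n-K\gamma_n)t_n=-t_n,$$
and the sequence does not converge. Here $L_n=K+\rho/2$, which can be any number greater than 2.

## 5 Conclusion

Under (C1)–(C4), strong convergence of the algorithm of [8] follows from the one-step estimate (10) and the recursion (12). Boundedness is needed only along one hypothetical subsequence, where (12) supplies it, and a summation replaces the usual sequence lemma. Condition (C4) follows from the two restrictions used tacitly in the original proof, and the theorem fails if either half of it is removed.
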